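# Openness of Sums of Set-Valued Maps: How Many Base Points Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract**
The coderivative criterion of Durea, Strugariu and Tammer for the linear openness of a sum of $p$ allied closed-graph maps evaluates each summand at its own base point. We study how far the number of distinct base points can be reduced for maps from $\mathbb R^n$ to $\mathbb R^m$. We prove that $1+n\lceil\log_2p\rceil$ points always suffice. Moreover, $2n+1$ points suffice, independently of $p$, if $n=1$, if the maps are semialgebraic, or if they are translates of fixed closed sets by the components of a conical Lipschitz map (one admitting iterated positively homogeneous blow-ups with convergent gradients). For every $n$ and $p\ge 2n^2+3n$, an explicit example of the last type shows that the criterion fails with $2n$ points. Piecewise linear data may require $n+1$ points, and on an infinite-dimensional domain all $p$ points may be needed.

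**Keywords** Linear openness · Sum of set-valued maps · Alliedness · Fuzzy sum rule · Variable domination structure

**Mathematics Subject Classification** 49J53 · 49J52 · 90C29

## 1 Introduction

Optimality conditions in vector optimization can be derived from the fact that a certain sum of set-valued maps is not open at a solution. Durea, Strugariu and Tammer [4] use this method for variable domination structures. To this end, they extend the openness criteria known for two maps (see [2, Theorem 4.2], [3, Theorem 4.6]) to $p$ maps. Their result [4, Theorem 5.2] requires that sums of Fréchet coderivatives stay away from zero when the summands are evaluated at arbitrary points $u_1,\dots,u_p$ near the reference point. Separate points also appear in the fuzzy sum rule of Ioffe [8] and Fabian [5], and in its later refinements (see, e.g., [9]). We know of no earlier result that bounds the number of distinct points.

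The goal of this work is to determine how far the criterion can be improved by testing only configurations with few distinct points. For allied closed-graph maps from $\mathbb R^n$ to $\mathbb R^m$, we obtain the following bounds.

| Data | Sufficient | Necessary in some examples |
|---|---|---|
| arbitrary, $n=1$ | $3$ | $3$, if $p\ge5$ |
| closed sets translated by a conical map | $2n+1$ | $2n+1$, if $p\ge2n^2+3n$ |
| semialgebraic | $2n+1$ | $n+1$, if $p\ge n+1$ |
| arbitrary | $1+n\lceil\log_2p\rceil$ | $2n+1$, if $p\ge2n^2+3n$ |

Conical maps (Definition 3.3) include the locally Lipschitz semialgebraic maps, the $C^1$ maps, and the maps whose components are differences of convex functions. The first two lines of the table are exact, while the last two leave a gap.

Bounds in terms of the dimension recall the Shapley–Folkman lemma [15]. That lemma does not apply here, because limiting subdifferentials can be far from convex (see [7]). The bound $2n+1$ is proved by induction over iterated tangents, a device familiar from Federer's dimension reduction [6] and Nesterov's lexicographic differentiation [11]. The logarithmic bound rests on a local maximum principle, in the spirit of Słodkowski [14], and on the theorem on sums from viscosity theory [1].

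Section 2 fixes the notation and recalls the criterion. Section 3 treats scalar Lipschitz functions, and Sect. 4 derives the improved openness theorem. The lower bounds are proved in Sect. 5. Section 6 applies the results to nondominated points, and the last section lists the questions left open.

## 2 Preliminaries

Finite-dimensional spaces carry the Euclidean norm and are identified with their duals. We write $B(x,r)$ for the open ball and $[p]:=\{1,\dots,p\}$. For $f=(f_1,\dots,f_p)$ and $I\subseteq[p]$, put $f_I:=\sum_{i\in I}f_i$, with $f_\emptyset:=0$.

The Fréchet subdifferential, normal cone and coderivative are denoted by $\widehat\partial$, $\widehat N$, $\widehat D^*$, and their limiting counterparts by $\partial$, $N$, $D^*$. Thus $t^*\in\widehat D^*F(u,v)(y^*)$ means that $(t^*,-y^*)\in\widehat N(\operatorname{Gr}F,(u,v))$. We use the following standard facts (see [10, 13]).

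- If $g$ is locally Lipschitz on $\mathbb R^n$, then $\partial g$ is locally bounded and has closed graph. Moreover, $\partial(g+h)\subseteq\partial g+\partial h$ for every lower semicontinuous $h$.
- If continuous functions $g_k$ converge locally uniformly to $g$ and $v\in\widehat\partial g(x)$, then, along a subsequence, there are $x_k\to x$ and $v_k\in\widehat\partial g_k(x_k)$ with $v_k\to v$.

For a locally Lipschitz $g$, we call $v$ an *essential gradient* at $x$, and write $v\in\partial_eg(x)$, if
$$\{u\in B(x,\varepsilon)\mid \nabla g(u)\text{ exists and }\|\nabla g(u)-v\|<\varepsilon\}$$
has positive measure for every $\varepsilon>0$. The graph of $\partial_eg$ is the support of the image of Lebesgue measure under $u\mapsto(u,\nabla g(u))$. Hence it is closed, $\partial_eg\subseteq\partial g$, and $\nabla g(u)\in\partial_eg(u)$ for almost every $u$.

Consider now closed-graph maps $F_i:T\rightrightarrows Y$ and points $\bar y_i\in F_i(\bar t)$, $i\in[p]$. Put $H:=F_1+\dots+F_p$ and $\bar y:=\bar y_1+\dots+\bar y_p$. The map $H$ is *$a$-open* at $(\bar t,\bar y)$ if $B(\bar y,a\rho)\subseteq H(B(\bar t,\rho))$ for all small $\rho>0$.

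As in [4, Sect. 5.1], the family is *allied* if, for all sequences $(u_{ik},v_{ik})\to(\bar t,\bar y_i)$ in $\operatorname{Gr}F_i$ and $t^*_{ik}\in\widehat D^*F_i(u_{ik},v_{ik})(y^*_{ik})$,
$$\Big[\sum_it^*_{ik}\to0,\ \ y^*_{ik}\to0\ \ \forall i\Big]\ \Rightarrow\ t^*_{ik}\to0\ \ \forall i.$$
This is automatic if every $F_i$ has the Aubin property. For an integer $N\ge1$, define
$$c_N:=\lim_{\delta\downarrow0}\ \inf\left\{\Big\|\sum_it_i^*\Big\|\ \middle|\ \begin{array}{l}t_i^*\in\widehat D^*F_i(u_i,v_i)(w^*-z_i^*),\ \|w^*\|=1,\\ \|u_i-\bar t\|<\delta,\ \|v_i-\bar y_i\|<\delta,\ \|z_i^*\|<\delta,\\ \#\{u_1,\dots,u_p\}\le N\end{array}\right\},\tag{2.1}$$
with $\inf\emptyset=+\infty$. We call the $u_i$ *base points*. Clearly, $c_p\le\dots\le c_1$. The criterion under study reads as follows.

**Theorem 2.1** ([4, Theorem 5.2]) *If $T,Y$ are Asplund spaces and the family is allied, then $H$ is $a$-open at $(\bar t,\bar y)$ for every $a\in(0,c_p)$.*

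Finally, let $\chi$ be a function on $P\subseteq\mathbb R^n$. A symmetric matrix $X$ is an *upper Hessian* of $\chi$ at $v\in P$ if, for some $b\in\mathbb R^n$,
$$\chi(v')\le\chi(v)+\langle b,v'-v\rangle+\tfrac12\langle X(v'-v),v'-v\rangle+o(\|v'-v\|^2)\quad\text{as }v'\to v\text{ in }P.$$
We need the following case of [1, Theorem 3.2].

**Theorem 2.2** (Theorem on sums) *Let $\chi_i$ be continuous on compact sets $P_i\subseteq\mathbb R^n$, $i\in[q]$, and let $\Phi\in C^2(\mathbb R^{nq})$. Suppose that $\sum_i\chi_i(v_i)-\Phi(v)$ attains its maximum over $\prod_iP_i$ at $\hat v$, and put $A:=\nabla^2\Phi(\hat v)$. Then there are symmetric matrices $X_i$ with*
$$\operatorname{diag}(X_1,\dots,X_q)\le A+A^2$$
*such that each $X_i$ is a limit of upper Hessians of $\chi_i$ at points of $P_i$ tending to $\hat v_i$.*

## 3 Sum Rules with Few Base Points

In this section, $f=(f_1,\dots,f_p):\mathbb R^n\to\mathbb R^p$ is locally Lipschitz.

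**Definition 3.1** The map $f$ has the *$N$-point property* if, for all $x\in\mathbb R^n$, $\xi\in\widehat\partial f_{[p]}(x)$ and $\varepsilon>0$, there are $u_i\in B(x,\varepsilon)$ and $t_i^*\in\widehat\partial f_i(u_i)$ such that
$$\Big\|\sum_it_i^*-\xi\Big\|<\varepsilon,\qquad\#\{u_1,\dots,u_p\}\le N.$$

**Remark 3.2** Let $[p]$ be partitioned into sets $J,I_0,\dots,I_d$, possibly empty, and suppose that
$$\xi\in\sum_{j\in J}\partial f_j(x)+\sum_{s=0}^d\partial_ef_{I_s}(x).\tag{3.1}$$
Then $\xi$ can be approximated as in Definition 3.1 with $\#J+d+1$ points. Indeed, each $j\in J$ requires one point. An essential gradient of $f_{I_s}$ is approximated on a set of positive measure, and this set contains a point where all the $f_i$ are differentiable.

### 3.1 Conical Maps

**Definition 3.3** A map $g$ is a *strong tangent* of $f$ at $x$ if, for some sequence $r_k\downarrow0$,
$$\frac{f(x+r_kh)-f(x)}{r_k}\to g(h)\ \text{ locally uniformly},\qquad\nabla f(x+r_kh)\to\nabla g(h)\ \text{ for a.e. }h.$$
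A class of locally Lipschitz maps is *conical* if each of its members has, at every point, a positively homogeneous strong tangent belonging to the class. A map is *conical* if it belongs to such a class.

Observe that if $f$ is conical and $\Lambda$ is linear, then $\Lambda\circ f$ is conical.

**Example 3.4** The $C^1$ maps form a conical class. So do the maps whose components are differences of finite convex functions, by the convergence theorem for gradients of convex functions [12, Theorem 24.5].

The locally Lipschitz semialgebraic maps also form a conical class. Indeed, a bounded semialgebraic function of one variable has one-sided limits. So the directional derivative $g:=f'(x;\cdot)$ exists, and it is semialgebraic and positively homogeneous. The convergence is locally uniform by the Lipschitz property. For a.e. $h$, the map $f$ is differentiable at all the points $x+h/k$, and hence at $x+rh$ for all small $r>0$. The bounded semialgebraic curve $r\mapsto\nabla f(x+rh)$ then has a limit as $r\downarrow0$. By dominated convergence, this limit is the distributional gradient of $g$.

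**Lemma 3.5** *If $g$ is a strong tangent of $f$ at $x$, then, for all $h$ and $I\subseteq[p]$,*
$$\partial g_I(h)\subseteq\partial f_I(x),\qquad\partial_eg_I(h)\subseteq\partial_ef_I(x).$$
*In particular, this holds with $g=f$ and $x=0$ when $f$ is positively homogeneous.*

*Proof* The Fréchet subdifferential at $h$ of the $k$-th rescaling of $f_I$ is $\widehat\partial f_I(x+r_kh)$. The first inclusion therefore follows from the two facts recalled in Sect. 2.

For a.e. $h$, we have $\nabla f_I(x+r_kh)\in\partial_ef_I(x+r_kh)$ for all $k$. Thus $\nabla g_I$ takes its values a.e. in the closed set $\partial_ef_I(x)$, which gives the second inclusion. □

**Theorem 3.6** *Every conical map $f:\mathbb R^n\to\mathbb R^p$ has the $(2n+1)$-point property.*

*Proof* For $I\subseteq[p]$, let $\Sigma_d(f,I,x)$ be the union of the right-hand sides of (3.1) over all partitions $J,I_0,\dots,I_d$ of $I$ with $\#J\le d$. This set is compact. For a positively homogeneous $f$, consider the linear subspace
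$$L(f):=\{\ell\mid f(h+s\ell)=f(h)+sf(\ell)\ \ \forall h\in\mathbb R^n,\ \forall s\in\mathbb R\}.$$
We prove the following assertion by induction on $d$.

*Claim. If $f$ is conical and positively homogeneous, $\operatorname{codim}L(f)\le d$, and $f_I\ge\langle\xi,\cdot\rangle$, then $\xi\in\Sigma_d(f,I,0)$.*

If $d=0$, then $f$ is linear and $\xi=\nabla f_I$. Let $d\ge1$, and relabel the indices so that $I=[q]$. By Lemma 3.5, we can fix a point $u$ where $f$ is differentiable and $\nabla f_S(u)\in\partial_ef_S(0)$ for all $S\subseteq[p]$. For $k=0,\dots,q$, put
$$\xi_k:=\xi-\nabla f_{[k]}(u),\qquad S_k:=[q]\setminus[k].$$
The inequality $f_{S_k}\ge\langle\xi_k,\cdot\rangle$ holds for $k=0$. If it holds for $k=q$, then $\xi=\nabla f_I(u)$ and we are done. Otherwise, let $k\ge1$ be the first index for which it fails, and choose a unit vector $h_0$ with
$$f_{S_k}(h_0)-\langle\xi_k,h_0\rangle=:-\gamma<0.$$

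We shift the $k$-th summand by $u$ and consider
$$\Theta(h):=f_k(h+u)+f_{S_k}(h)-\langle\xi_{k-1},h\rangle.$$
By the choice of $k$, we have $\Theta(h)\ge f_k(h+u)-f_k(h)$. Since $f$ is globally Lipschitz, $\Theta$ is bounded below. For $\varepsilon\in(0,\gamma)$, the Ekeland Variational Principle gives a point $h_\varepsilon$ that minimizes $\Theta+\varepsilon\|\cdot-h_\varepsilon\|$. We have $h_\varepsilon\notin L(f)$, because otherwise
$$\Theta(h_\varepsilon+sh_0)-\Theta(h_\varepsilon)=\Theta(sh_0)-\Theta(0)=-\gamma s+o(s)\quad\text{as }s\downarrow0.$$
Apply the sum rule at $h_\varepsilon$, and approximate the resulting limiting subgradient of $f_{S_k}$ by a Fréchet one. As $L(f)$ is closed, we obtain $z\notin L(f)$ and
$$v\in\partial f_k(h_\varepsilon+u)\subseteq\partial f_k(0),\qquad\zeta\in\widehat\partial f_{S_k}(z),\qquad\|v+\zeta-\xi_{k-1}\|\le2\varepsilon.$$

Let $g$ be a conical, positively homogeneous strong tangent of $f$ at $z$. Then $g_{S_k}\ge\langle\zeta,\cdot\rangle$ and $L(f)\subseteq L(g)$. By homogeneity, as $r\downarrow0$,
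$$f(z+r(h+sz))=(1+rs)f\Big(z+\frac{rh}{1+rs}\Big)=f(z+rh)+rsf(z)+O(r^2).$$
Hence $z\in L(g)$, so $\operatorname{codim}L(g)\le d-1$. The induction hypothesis and Lemma 3.5 give
$$\zeta\in\Sigma_{d-1}(g,S_k,0)\subseteq\Sigma_{d-1}(f,S_k,z)\subseteq\Sigma_{d-1}(f,S_k,0).$$
Consequently, $\nabla f_{[k-1]}(u)+v+\zeta$ belongs to $\Sigma_d(f,I,0)$ and lies within $2\varepsilon$ of $\xi$. Letting $\varepsilon\downarrow0$ proves the claim.

Now let $f$ be any conical map and $\xi\in\widehat\partial f_{[p]}(x)$. A conical, positively homogeneous strong tangent $g$ at $x$ satisfies $g_{[p]}\ge\langle\xi,\cdot\rangle$. Thus $\xi\in\Sigma_n(g,[p],0)\subseteq\Sigma_n(f,[p],x)$, and Remark 3.2 applies. □

### 3.2 Arbitrary Lipschitz Maps

On the line, no assumption on tangents is needed.

**Proposition 3.7** *Every locally Lipschitz $f:\mathbb R\to\mathbb R^p$ has the $3$-point property.*

*Proof* Subtracting a linear function from $f_1$, we may assume that $\xi=0$. For small $r\in(0,\varepsilon)$, we have $f_{[p]}(x\pm r)-f_{[p]}(x)>-\varepsilon r$. By integration, there are differentiability points $a\in(x-r,x)$ and $b\in(x,x+r)$ of $f$ such that $f_{[p]}'(a)<\varepsilon$ and $f_{[p]}'(b)>-\varepsilon$. One of these points suffices for all the summands, unless $f'_{[p]}(a)<0<f'_{[p]}(b)$.

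In that case, let $k$ be the first index such that $\sum_{i\le k}f_i'(b)+\sum_{i>k}f_i'(a)\ge0$. Then
$$\lambda:=-\sum_{i<k}f_i'(b)-\sum_{i>k}f_i'(a)\in(f_k'(a),f_k'(b)].$$
If $\lambda=f_k'(b)$, put $u_k:=b$. Otherwise, $t\mapsto f_k(t)-\lambda t$ attains its minimum over $[a,b]$ at an interior point $u_k$. In both cases, $\lambda\in\widehat\partial f_k(u_k)$. It remains to take $u_i:=b$ for $i<k$ and $u_i:=a$ for $i>k$. □

In higher dimensions, we begin with a local maximum principle.

**Lemma 3.8** *Let $g:\mathbb R^n\to\mathbb R$ be locally Lipschitz, and let $Q$ be a quadratic polynomial with positive definite Hessian. Then every local maximum point $v$ of $Q$ on $\partial g(x)$ belongs to $\partial_eg(x)$.*

*Proof* Suppose the contrary. We may assume that $v=0$. Put $e:=\nabla Q(0)$, and take $\kappa>0$ such that $Q(\zeta)-Q(0)\ge\langle e,\zeta\rangle+2\kappa\|\zeta\|^2$ for all $\zeta$.

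Choose $r>0$ and an open neighborhood $U$ of $x$ such that $\|\nabla g\|>r$ a.e. on $U$, and $Q(\zeta)\le Q(0)$ for all $\zeta\in\partial g(x)$ with $\|\zeta\|\le r$. Since $\partial g$ has closed graph, we can shrink $U$ so that
$$\big[u\in U,\ \zeta\in\widehat\partial g(u),\ \|\zeta\|=r\big]\ \Rightarrow\ \langle e,\zeta\rangle\le-\kappa r^2.\tag{3.2}$$

Fix $\varepsilon\in(0,r)$ with $\varepsilon\|e\|<\kappa r^2$. As $0\in\partial g(x)$, there is a closed ball $D\subseteq U$, with center $x_0$, on which $g\ge g(x_0)-\varepsilon\|\cdot-x_0\|$. Consider the $r$-Lipschitz function
$$G(z):=\min_{u\in D}\big(g(u)+r\|u-z\|\big).$$
For $u\in D$, we have
$$g(u)+r\|u-z\|\ge g(x_0)-\varepsilon\|z-x_0\|+(r-\varepsilon)\|u-z\|.$$
It follows that $G(x_0)=g(x_0)$, that the minimizers are interior to $D$ for $z$ near $x_0$, and that
$$G(z)\ge G(x_0)-\varepsilon\|z-x_0\|.\tag{3.3}$$

For a.e. $z$ near $x_0$, both $G$ and $g$ are differentiable at $z$ and $\|\nabla g(z)\|>r$. Let $u$ be a minimizer for such a $z$. The inequality $G(z+h)-G(z)\le g(u+h)-g(u)$, valid for small $h$, gives $\nabla G(z)\in\widehat\partial g(u)$. As $\|\nabla G(z)\|\le r$, we must have $u\ne z$. Then $G$ decreases at rate $r$ from $z$ towards $u$, so $\|\nabla G(z)\|=r$.

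By (3.2), $\langle e,\nabla G\rangle\le-\kappa r^2$ a.e. near $x_0$. Hence $G(x_0+se)\le G(x_0)-\kappa r^2s$ for small $s>0$, which contradicts (3.3). □

**Lemma 3.9** *Let $g_1,\dots,g_q:\mathbb R^n\to\mathbb R$ be locally Lipschitz and $\xi\in\sum_i\partial g_i(x)$. Then $\xi=\sum_iv_i$, where $v_i\in\partial g_i(x)$ for all $i$, and $v_i\in\partial_eg_i(x)$ for all but at most $n$ indices.*

*Proof* Put $P_i:=\partial g_i(x)$ and $\Phi(v):=k\|\sum_iv_i-\xi\|^2$, where $k\ge1$. Let $\hat v$ maximize $\sum_i\|v_i\|^2-\Phi(v)$ over $\prod_iP_i$. The maximum is nonnegative, so $\|\sum_i\hat v_i-\xi\|^2=O(1/k)$. The Hessian of $\Phi$ annihilates every $(h_1,\dots,h_q)$ with $\sum_ih_i=0$. Thus the matrices given by Theorem 2.2 satisfy
$$\sum_i\langle X_ih_i,h_i\rangle\le0\quad\text{whenever }\sum_ih_i=0.\tag{3.4}$$

Let $v\in P_i\setminus\partial_eg_i(x)$. Every upper Hessian of $\|\cdot\|^2$ at $v$, relative to $P_i$, has an eigenvalue at least $1$. Otherwise, for some $b$, the polynomial
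$$v'\mapsto\|v'\|^2-\langle b,v'-v\rangle-\tfrac12\|v'-v\|^2$$
would have a local maximum on $P_i$ at $v$, contrary to Lemma 3.8.

Since $\partial_eg_i(x)$ is closed, each $i$ with $\hat v_i\notin\partial_eg_i(x)$ therefore admits a unit vector $\ell_i$ with $\langle X_i\ell_i,\ell_i\rangle\ge1$. By (3.4), these vectors are linearly independent, so there are at most $n$ such indices. Finally, let $k\to\infty$ along a subsequence on which this set of indices is fixed and $\hat v$ converges. □

**Theorem 3.10** *Every locally Lipschitz $f:\mathbb R^n\to\mathbb R^p$ has the $(1+n\lceil\log_2p\rceil)$-point property.*

*Proof* Let $\xi\in\widehat\partial f_{[p]}(x)$. We construct partitions of $[p]$, together with representations $\xi=\sum_Sv_S$ indexed by their blocks. Each block is either *finished*, with $v_S\in\partial_ef_S(x)$, or *unfinished*, with $v_S\in\partial f_S(x)$. At most $n$ blocks are unfinished. We start with the single unfinished block $[p]$.

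In one round, split each unfinished block $S$ that is not a singleton into two parts of size at most $\lceil\#S/2\rceil$, and split $v_S$ by the sum rule. Apply Lemma 3.9 to all the blocks that are not yet finished. All but at most $n$ of them can then be declared finished.

Each round increases the number of blocks by at most $n$. After $\lceil\log_2p\rceil$ rounds, the unfinished blocks are singletons. As in Remark 3.2, one point per block suffices. □

## 4 Openness

We now return to set-valued maps. The role of alliedness is to reduce the problem to Lipschitz functions without separating base points that coincide.

**Theorem 4.1** *Let $F_i:\mathbb R^n\rightrightarrows\mathbb R^m$, $i\in[p]$, be closed-graph maps, allied at $(\bar t,\bar y_1,\dots,\bar y_p)$. Then $H$ is $a$-open at $(\bar t,\bar y)$ for every $a\in(0,c_N)$ in each of the following cases:*

*(i) $N=1+n\lceil\log_2p\rceil$;*

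*(ii) $N=3$ and $n=1$;*

*(iii) $N=2n+1$ and all the graphs are semialgebraic;*

*(iv) $N=2n+1$ and $F_i(t)=f_i(t)+A_i$, where the sets $A_i$ are closed and $(f_1,\dots,f_p):\mathbb R^n\to\mathbb R^{mp}$ is conical.*

*Proof* By alliedness, there are $\kappa,\delta_0>0$ such that
$$\max_i\|t_i^*\|\le\kappa\Big(\Big\|\sum_it_i^*\Big\|+\max_i\|y_i^*\|\Big)\tag{4.1}$$
whenever $t_i^*\in\widehat D^*F_i(u_i,v_i)(y_i^*)$, $\|u_i-\bar t\|<\delta_0$ and $\|v_i-\bar y_i\|<\delta_0$. Indeed, a sequence of counterexamples, normalized by $\max_i\|t_i^*\|=1$, would contradict the definition. Passing to limits, we see that (4.1) also holds for $D^*F_i$.

Suppose that $H$ is not $a$-open. We show that $c_N\le a$. Fix $M>\max\{1,\kappa(a+2)\}$. There are arbitrarily small $\rho>0$ for which we can find
$$z\in B(\bar y,a\rho)\setminus H(B(\bar t,\rho)).$$
We assume that $(1+a)\rho<\delta_0$ and $2\sqrt{a\rho}<\min\{1,\delta_0\}$. Take $\sigma>0$ with $\|z-\bar y\|+a\sigma<a\rho$, and put $\beta(t):=a(\|t-\bar t\|^2+\sigma^2)^{1/2}$. Notice that $\|\nabla\beta\|<a$.

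*Step 1: a common point.* Minimize
$$\Big\|\sum_iv_i-z\Big\|+\beta(t)+\sum_i\big(M\|u_i-t\|+\|v_i-\bar y_i\|^2\big)$$
over $t\in\mathbb R^n$ and $(u_i,v_i)\in\operatorname{Gr}F_i$. By coercivity, there is a minimizer, denoted by the same letters. The minimum is less than $a\rho$, so
$$\|t-\bar t\|<\rho,\qquad\|u_i-t\|<a\rho,\qquad\|v_i-\bar y_i\|<\sqrt{a\rho}.$$
The Fermat rule and the sum rule give vectors $w,b_i$ of norm at most $1$, with $\|b_i\|=1$ if $u_i\ne t$, such that
$$M\sum_ib_i=\nabla\beta(t),\qquad-Mb_i\in D^*F_i(u_i,v_i)\big(w+2(v_i-\bar y_i)\big).$$
By (4.1), $M\|b_i\|\le\kappa(a+2)<M$. Therefore $u_i=t$ for all $i$, and $d:=\|\sum_iv_i-z\|>0$ by the choice of $z$.

*Step 2: scalarization.* Put $w^*:=(\sum_iv_i-z)/d$ and
$$q_i(v):=\langle w^*,v\rangle+\|v-\bar y_i\|^2+\Big(1+\frac p{2d}\Big)\|v-v_i\|^2.$$
Then $\|\nabla q_i(v_i)-w^*\|<2\sqrt{a\rho}$. The inequality $\|y\|\le(\|y\|^2+d^2)/(2d)$ implies that
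$$\Big\|\sum_iv_i'-z\Big\|\le d+\sum_i\langle w^*,v_i'-v_i\rangle+\frac p{2d}\sum_i\|v_i'-v_i\|^2.$$
Hence, by minimality, for all $s\in\mathbb R^n$ and $(u_i',v_i')\in\operatorname{Gr}F_i$,
$$\beta(s)+\sum_i\big(q_i(v_i')+M\|u_i'-s\|\big)\ge\beta(t)+\sum_i\big(q_i(v_i)+\|v_i'-v_i\|^2\big).\tag{4.2}$$

*Step 3: cases (i)–(iii).* Define the $2M$-Lipschitz functions
$$\varphi_i(s):=\min_{(u,v)\in\operatorname{Gr}F_i}\big(q_i(v)+2M\|u-s\|\big).$$
By (4.2), the only minimizer for $s=t$ is $(t,v_i)$. By coercivity, the minimizers tend to $(t,v_i)$ as $s\to t$. Relation (4.2) also shows that $t$ minimizes $\beta+\varphi_{[p]}$, so $-\nabla\beta(t)\in\widehat\partial\varphi_{[p]}(t)$.

The map $\varphi$ has the $N$-point property. This follows from Theorem 3.10 in case (i) and from Proposition 3.7 in case (ii). In case (iii), $\varphi$ is semialgebraic and Theorem 3.6 applies. We thus find points $s_i$ arbitrarily close to $t$, at most $N$ of them distinct, and $t_i^*\in\widehat\partial\varphi_i(s_i)$ with $\|\sum_it_i^*\|<a$.

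Let $(u_i',v_i')$ be a minimizer for $\varphi_i(s_i)$. For every $(u,v)\in\operatorname{Gr}F_i$,
$$\varphi_i(s_i+u-u_i')-\varphi_i(s_i)\le q_i(v)-q_i(v_i').$$
Therefore $t_i^*\in\widehat D^*F_i(u_i',v_i')(\nabla q_i(v_i'))$. If the $s_i$ are close enough to $t$, then
$$\|u_i'-\bar t\|<\rho,\qquad\|v_i'-\bar y_i\|<\sqrt{a\rho},\qquad\|\nabla q_i(v_i')-w^*\|<2\sqrt{a\rho},$$
and (4.1) gives $\|t_i^*\|<M$.

If $u_i'\ne s_i$, then $\varphi_i$ decreases at rate $2M$ from $s_i$ towards $u_i'$, which forces $\|t_i^*\|\ge2M$. Hence $u_i'=s_i$ for all $i$. The configuration is therefore admissible in (2.1) for $\delta=\max\{\rho,2\sqrt{a\rho}\}$.

*Step 4: case (iv).* Put $\alpha_i:=v_i-f_i(t)\in A_i$ and $y_i^*:=\nabla q_i(v_i)$. Taking $s=u_i'=t$ in (4.2), we obtain $-y_i^*\in\widehat N(A_i,\alpha_i)$. Taking $u_i'=s$ and $v_i'=f_i(s)+\alpha_i$, and using the Lipschitz property of $f_i$, we obtain
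$$-\nabla\beta(t)\in\widehat\partial\Big(\sum_i\langle y_i^*,f_i\rangle\Big)(t).$$
The map $(\langle y_i^*,f_i\rangle)_{i\in[p]}$ is conical. Theorem 3.6 gives points $s_i$ arbitrarily close to $t$, at most $2n+1$ of them distinct, and $t_i^*\in\widehat\partial\langle y_i^*,f_i\rangle(s_i)$ with $\|\sum_it_i^*\|<a$. Adding the inequalities that define this subgradient and the normal $-y_i^*$, and using the Lipschitz property again, we get
$$t_i^*\in\widehat D^*F_i(s_i,f_i(s_i)+\alpha_i)(y_i^*).$$
For $s_i$ close to $t$, this configuration is admissible for the same $\delta$ as in Step 3.

In all cases, letting $\rho\downarrow0$ gives $c_N\le a$. □

## 5 Lower Bounds

The next result shows that the numbers in Theorem 4.1 (ii) and (iv) cannot be lowered, even when the sum is as simple as a polyhedral convex function.

**Theorem 5.1** *Let $n\ge1$ and $p\ge2n^2+3n$. There is a conical Lipschitz map $f:\mathbb R^n\to\mathbb R^p$, with $f(0)=0$, such that:*

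*(i) $f_{[p]}$ is polyhedral convex and has a strict global minimum at $0$;*

*(ii) if $t_i^*\in\widehat\partial f_i(u_i)$ for all $i$ and $\#\{u_1,\dots,u_p\}\le2n$, then $\|\sum_it_i^*\|\ge\frac1{2(n+1)}$.*

*Consequently, the maps $F_i:=f_i+\mathbb R_+$ have closed graphs, are allied at the origin and satisfy $c_{2n}>0$, but their sum is not open at $(0,0)$.*

*Proof* We may take $p=2n^2+3n=2n(n+1)+n$, since zero functions can be appended. Put
$$\varepsilon_0:=\frac1{2(n+1)},\qquad\eta:=\frac{\varepsilon_0}{p^2}.$$
Let $(\sigma_l)_{l\in\mathbb Z}$ be the $p$-periodic sequence with $\sigma_0=1$ and $\sigma_l=-l\eta$ for $1\le l\le p-1$. Put $s_0:=+\infty$ and $s_k:=1/k!$ for $k\ge1$. Define $1$-Lipschitz functions $\psi_i:[0,\infty)\to\mathbb R$ by
$$\psi_i(0)=0,\qquad\psi_i'=\sigma_{k-i}\ \text{ on }(s_{k+1},s_k),\quad k\ge0.$$

For $x\in\mathbb R^{n+1}$, let $x_{(1)}\ge x_{(2)}$ be its two largest coordinates, counted with multiplicity, and put
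$$\gamma(x):=x_{(1)}-x_{(2)},\qquad g_i(x):=x_{(1)}-\psi_i(\gamma(x)).$$
We identify $\mathbb R^n$ isometrically with $T:=\{x\in\mathbb R^{n+1}\mid\sum_lx_l=0\}$ and define $f_i:=g_i|_T$. Let $e_l$ be the canonical basis vectors and $\mathbf 1:=\sum_le_l$. Since $g_i(x+s\mathbf 1)=g_i(x)+s$, the coordinates of every subgradient of $g_i$ add up to $1$, and
$$\widehat\partial f_i(u)=\widehat\partial g_i(u)-\frac{\mathbf 1}{n+1},\qquad u\in T.\tag{5.1}$$

*Step 1: the sum.* We have $\sum_i\psi_i(s)=\theta s$, where $\theta:=1-\eta p(p-1)/2\in(0,1)$. Hence
$$f_{[p]}(x)=(p-2\theta)x_{(1)}+\theta(x_{(1)}+x_{(2)}).$$
Both terms are polyhedral convex and nonnegative on $T$, and the first vanishes only at $0$. This proves (i).

*Step 2: $f$ is conical.* Near a point where $\gamma>0$, the map $f$ is piecewise affine. Suppose that $\gamma(u)=0$. Let $\mu_1(h)\ge\mu_2(h)$ be the two largest of the numbers $h_l$ for which $u_l=u_{(1)}$.

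Take $r_k:=\sqrt{s_ks_{k+1}}$, where $k$ runs through the positive multiples of $p$. For each $s>0$, we eventually have $r_ks\in(s_{k+1},s_k)$. Thus the rescalings of $f_i$ at $u$ converge locally uniformly to
$$\mu_1-\sigma_{-i}(\mu_1-\mu_2).$$
At every $h\in T$ with pairwise distinct coordinates, their gradients eventually equal that of the limit. So $f$, together with the locally Lipschitz semialgebraic maps, forms a conical class.

*Step 3: if $\gamma(u)=0$, then $\widehat\partial g_i(u)=\emptyset$ for all $i$.* Suppose that $\zeta\in\widehat\partial g_i(u)$. If $u_l<u_{(1)}$, then $g_i$ is locally independent of $x_l$, so $\zeta_l=0$. If $u_l=u_{(1)}$ and $k\equiv i\pmod p$, then
$$g_i(u+s_ke_l)-g_i(u)=s_k-\psi_i(s_k)\le2s_{k+1}=o(s_k),$$
so $\zeta_l\le0$. This contradicts $\sum_l\zeta_l=1$.

*Step 4: the points where $\gamma(u)>0$.* Let $j(u)$ be the index of the largest coordinate of $u$, and take $k$ with $s_{k+1}<\gamma(u)\le s_k$. We call the unique $i\in[p]$ with $i\equiv k\pmod p$ *active* at $u$. We call $u$ *smooth* if $\gamma(u)\ne s_k$ and the value $u_{(2)}$ is attained at a single index $j'(u)$.

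At a smooth point,
$$\nabla g_i(u)=(1-\sigma_{k-i})e_{j(u)}+\sigma_{k-i}e_{j'(u)}.\tag{5.2}$$
For the active $i$, this vector equals $e_{j'(u)}$. For every other $i$, it lies within $p\eta$ of $e_{j(u)}$ in the maximum norm, and only its coordinate of index $j(u)$ is positive. Almost every point is smooth, so all coordinates of all subgradients of the $g_i$ lie in $[-p\eta,1+p\eta]$.

At a nonsmooth point, only the active summand can have a Fréchet subgradient. Indeed, let $i$ be inactive. If $\gamma(u)=s_k$, then the right slope $\sigma_{k-i-1}$ of $\psi_i$ at $s_k$ exceeds the left slope $\sigma_{k-i}$. Hence $g_i$ has a concave kink in the direction $e_{j(u)}$. If $\gamma(u)\ne s_k$, then, near $u$,
$$g_i(x)=\text{const}+(1-\sigma_{k-i})x_{j(u)}+\sigma_{k-i}\max_{l\ne j(u)}x_l.$$
Here $\sigma_{k-i}<0$ and the maximum is attained at least twice at $u$, so this function is concave and not differentiable at $u$. In both cases, $\widehat\partial g_i(u)=\emptyset$.

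*Step 5: counting.* Suppose that (ii) fails. By (5.1), there are $\zeta^i\in\widehat\partial g_i(u_i)$, with at most $2n$ distinct base points, such that each coordinate of $Z:=\sum_i\zeta^i$ differs from $p/(n+1)=2n+1-2\varepsilon_0$ by less than $\varepsilon_0$. As $4\varepsilon_0\le1$, this gives
$$2n+\varepsilon_0<Z_l<2n+1-\varepsilon_0\quad\text{for all }l.\tag{5.3}$$

We first show that each $l\in[n+1]$ equals $j(u)$ for some smooth base point $u$. Suppose that this fails for some $l$. By Steps 3 and 4, $\zeta^i_l\le0$ unless $i$ is active at $u_i$. There are at most $2n$ such active indices. Hence $Z_l\le2n(1+p\eta)\le2n+\varepsilon_0$, contrary to (5.3).

So at least $n+1$ base points are smooth, and at most $n-1$ are nonsmooth. Each nonsmooth point carries a single summand. Therefore at least
$$p-(n-1)=2n(n+1)+1$$
summands are evaluated at smooth points. By (5.2) and the pigeonhole principle, at least $2n+1$ of their gradients lie within $p\eta$ of the same $e_l$. It follows that
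$$Z_l\ge2n+1-p^2\eta=2n+1-\varepsilon_0,$$
again contrary to (5.3). This proves (ii).

Finally, the maps $F_i$ have the Aubin property, so they are allied. For $\lambda\ne0$, the set $\widehat D^*F_i(u,v)(\lambda)$ equals $\lambda\widehat\partial f_i(u)$ if $\lambda>0$ and $v=f_i(u)$, and is empty otherwise. Since the subgradients are bounded, (ii) gives $c_{2n}\ge\varepsilon_0$. By (i), the range of the sum is $\mathbb R_+$, so the sum is not open at $(0,0)$. □

Linear growth in the dimension already occurs for piecewise linear data.

**Example 5.2** Let $p=n+1$ and $\eta:=1/(2p)$. On $\mathbb R^n$, consider
$$f_i(x):=|x_i|-\eta\|x\|_1\quad(i\in[n]),\qquad f_p(x):=-\eta\|x\|_1.$$
Their sum is $\|x\|_1/2\ge0$. Suppose that $t_i^*\in\widehat\partial f_i(u_i)$ and $\|\sum_it_i^*\|<1/2$.

For $l\ne i$, the $l$-th coordinate of $u_i$ is nonzero, since otherwise $f_i$ has a concave kink at $u_i$. For $i\le n$, the $i$-th coordinate of $u_i$ is zero, since otherwise the $i$-th coordinate of $\sum_lt_l^*$ has modulus at least $1-p\eta=1/2$. Thus the $p$ base points are distinct.

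For $F_i:=f_i+\mathbb R_+$, we obtain $c_{p-1}\ge1/2$, although the sum is not open at $(0,0)$. Composition with a continuous linear surjection gives such an example, with $c_{p-1}>0$, on every Banach space of dimension at least $p-1$. In particular, $c_p$ cannot be replaced by $c_{p-1}$ in Theorem 2.1 when $T$ is infinite-dimensional.

**Remark 5.3** Alliedness cannot be omitted from Theorem 4.1. For $p\ge2$, define $F_i:\mathbb R\rightrightarrows\mathbb R$ by $F_i(t):=[-\sqrt t,\infty)$ if $t\in\{0\}\cup\{s_k\mid k\ge1,\ k\equiv i\pmod p\}$, and $F_i(t):=\emptyset$ otherwise. The graphs are closed. The coderivatives over $t=0$ are empty at nonzero arguments, and the domains have no other point in common. Hence $c_{p-1}=+\infty$, while the range of the sum is $\mathbb R_+$.

**Remark 5.4** Theorem 4.1 detects openness in cases where Theorem 2.1 does not. Take the five functions $\psi_i$ constructed above for $n=1$, and put
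$$f_i(t):=t-\psi_i(\max\{t,0\}),\qquad F_i:=f_i+\mathbb R_+.$$
Each $f_i$ has zero derivative at points arbitrarily close to $0$, so $c_5=0$. On the other hand, no $f_i$ has a Fréchet subgradient at $0$. At any other point, all subgradients are nonnegative, and at most one summand has a subgradient less than $1$. Therefore $c_3\ge2$.

## 6 Optimality Conditions for Nondominated Points

Let $F=F_1+\dots+F_q:\mathbb R^n\rightrightarrows\mathbb R^m$, let $\Omega\subseteq\mathbb R^n$ be closed, and let the values of $K:\mathbb R^n\rightrightarrows\mathbb R^m$ be proper closed convex cones. Take $\bar x\in\Omega$ and $\bar y=\sum_i\bar y_i$, with $\bar y_i\in F_i(\bar x)$. Following [4, Definition 3.2], $(\bar x,\bar y)$ is a *local nondominated point of type I* if
$$(F(x)-\bar y)\cap(-K(x))\subseteq K(x)\quad\text{for all }x\in\Omega\text{ near }\bar x.$$
Put $\Delta_\Omega(x):=\{0\}$ for $x\in\Omega$ and $\Delta_\Omega(x):=\emptyset$ otherwise.

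**Corollary 6.1** *Let $(\bar x,\bar y)$ be a local nondominated point of type I. Assume that:*

*(i) some vector $\bar k$ belongs to $K(x)\setminus(-K(x))$ for all $x\in\Omega\cap\operatorname{Dom}F$ near $\bar x$;*

*(ii) the $p=q+2$ maps $F_1,\dots,F_q,K,\Delta_\Omega$ have closed graphs and are allied at $(\bar x,\bar y_1,\dots,\bar y_q,0,0)$.*

*Then $c_N=0$ for this family, for every $N$ allowed by Theorem 4.1. In particular, $c_{2n+1}=0$ if $n=1$ or if the data are semialgebraic.*

*Proof* The sum $F+K+\Delta_\Omega$ is not open at $(\bar x,\bar y)$, as stated in [4, Lemma 6.1]. Indeed, suppose that $\bar y-s\bar k=y+k$, where $s>0$, $y\in F(x)$, $k\in K(x)$ and $x\in\Omega$ is near $\bar x$. Then $\bar y-y=s\bar k+k\in K(x)\setminus(-K(x))$, which contradicts nondomination. The conclusion follows from Theorem 4.1. □

With $K\equiv\mathbb R_+$ and $\Omega=\mathbb R^n$, Theorem 5.1 provides a problem that falls under Theorem 4.1 (iv), satisfies the assumptions of Corollary 6.1, and has $c_{2n+1}=0<c_{2n}$.

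## 7 Conclusions

For allied closed-graph maps between finite-dimensional spaces, the openness criterion of [4] remains valid with a number of base points that is logarithmic in the number of summands. On the line, and for closed sets translated by a conical map, the least number that works for all $p$ is exactly $2n+1$.

Two questions are not settled here. For arbitrary allied data and $n\ge2$, we do not know whether there is a bound independent of $p$. By the proof of Theorem 4.1, it is enough to decide this for scalar Lipschitz functions. For semialgebraic data, we have shown that the best bound independent of $p$ lies between $n+1$ and $2n+1$, but we have not determined it.

## References

1. Crandall, M.G., Ishii, H., Lions, P.-L.: User's guide to viscosity solutions of second order partial differential equations. Bull. Am. Math. Soc. **27**, 1–67 (1992)
2. Durea, M., Huynh, V.N., Nguyen, H.T., Strugariu, R.: Metric regularity of composition set-valued mappings: metric setting and coderivative conditions. J. Math. Anal. Appl. **412**, 41–62 (2014)
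3. Durea, M., Strugariu, R., Tammer, C.: On set-valued optimization problems with variable ordering structure. J. Glob. Optim. **61**, 745–767 (2015)
4. Durea, M., Strugariu, R., Tammer, C.: Vector optimization with variable domination structure: a unifying approach. Set-Valued Var. Anal. **33**, 9 (2025)
5. Fabian, M.: Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss. Acta Univ. Carolin. Math. Phys. **30**, 51–56 (1989)
6. Federer, H.: The singular sets of area minimizing rectifiable currents with codimension one and of area minimizing flat chains modulo two with arbitrary codimension. Bull. Am. Math. Soc. **76**, 767–771 (1970)
7. Henrion, R.: Topological characterization of the approximate subdifferential in the finite-dimensional case. Math. Methods Oper. Res. **41**, 161–173 (1995)
8. Ioffe, A.D.: Calculus of Dini subdifferentials of functions and contingent coderivatives of set-valued maps. Nonlinear Anal. **8**, 517–539 (1984)
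9. Lassonde, M.: Subdifferential stability and subdifferential sum rules. arXiv:1812.11464
10. Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation, Vol. I. Springer, Berlin (2006)
11. Nesterov, Yu.: Lexicographic differentiation of nonsmooth functions. Math. Program. **104**, 669–700 (2005)
12. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
13. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
14. Słodkowski, Z.: Local maximum property and $q$-plurisubharmonic functions in uniform algebras. J. Math. Anal. Appl. **115**, 105–130 (1986)
15. Starr, R.M.: Quasi-equilibria in markets with non-convex preferences. Econometrica **37**, 25–38 (1969)
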